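\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tO}{\widetilde{O}}

\begin{document}

\title{\Large Shape-Adjusted Local Linear Regression for Regression Discontinuity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the efficiency bound for regression discontinuity (RD) designs with an unknown error distribution and an unknown scale function, and construct an estimator that attains it. Huang and Zhan (2022) show that local composite quantile regression can improve on local linear regression when errors are symmetric. Our estimator keeps the local linear bias, has an asymptotic variance no larger than that of either method, and needs neither symmetric errors nor a differentiable scale. With skewed errors the bound need not be the inverse Fisher information: it is a step function of the H\"older exponent of the scale. We also give a bias-corrected $t$-test, and a one-sided test that attains the exact asymptotic maximin power among all tests.
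\end{abstract}

\section{Introduction}

A sharp regression discontinuity (RD) design identifies a treatment effect as the jump of a conditional mean at a known cutoff. Only observations near the cutoff are informative about the jump, so effective samples are small and the constant in the variance matters. The usual estimator is local linear regression (LLR; Fan and Gijbels, 1996). It is combined with the robust bias correction of Calonico et al.\ (2014) or the bias-aware inference of Armstrong and Koles\'ar (2018).

Nonlinear smoothers can do better when errors are not normal. Building on Kai et al.\ (2010), Huang and Zhan (2022) study local composite quantile regression (LCQR) in the model $Y=m(X)+\sigma(X)\eps$. For symmetric $\eps$ and differentiable $\sigma$, their Theorem 1 shows that LCQR has the leading bias of LLR and a different variance constant, which may be smaller or larger. Their Theorem 3 gives a bias-corrected $t$-test. Outside RD, Zhao and Xiao (2014) weight the quantiles optimally. Sun et al.\ (2013) and Chen and Lin (2022) choose quantile weights that allow for asymmetry, the latter with a twice differentiable scale. Linton and Xiao (2007) estimate the error density and use a local likelihood. The strongest recent result we know is the outrigger estimator of Young et al.\ (2026). Without symmetry or a location-scale structure, but under smoothness conditions on the conditional law, it replaces the error variance by the inverse Fisher information, and it is minimax up to a constant factor. These results leave open how much can be gained when errors may be skewed and the scale is less smooth than the mean.

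We answer this question in three steps. First, we construct an estimator with the bias of LLR whose variance is that of LLR times an explicit number $V_k(F)\le1$, where $F$ is the unknown error law (Theorem \ref{thm:main}). The scale may have any H\"older exponent $s>0$, and $F$ needs only a finite variance and a bounded density. For symmetric $F$ the factor is the inverse Fisher information, and LCQR does not do better for any number of quantiles. Second, we obtain a bias-corrected $t$-test with the same gain (Theorem \ref{thm:t}). Third, under a regularity condition on $F$, we prove that $V_k(F)$ cannot be improved, even if $F$ is known (Theorem \ref{thm:opt}). For a mean with smoothness $p$, the correct index is
\begin{equation}\label{eq:k}
k=\max\Big\{1,\Big\lfloor \frac{p}{(2p+1)s}\Big\rfloor\Big\},
\end{equation}
apart from the values of $s$ at which this expression jumps. The upper and lower bounds agree in their constants.

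Several ingredients have a history. Subtracting a function of an ancillary statistic from a mean goes back to Pitman (1939), and polynomial versions to Kagan (1966). Running LLR on an adjusted outcome is how covariates are used by Calonico et al.\ (2019) and Noack et al.\ (2021). Centering the adjustment with data from a wider window is the idea behind the outrigger. Projection on higher-order scores is used against nuisance parameters by Waterman and Lindsay (1996) and Bonhomme et al.\ (2024). Priors that oscillate at the spacing of the design appear in Wang et al.\ (2008). Our optimal test uses the kernel of Sacks and Ylvisaker (1978), and its Gaussian counterpart follows from Donoho (1994) and Armstrong and Koles\'ar (2018).

Section 2 defines the estimator and compares it with LLR and LCQR. Section 3 treats inference and optimality, and Section 4 concludes. All proofs are in the Supplement.

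\section{Regression discontinuity and shape adjustment}

\subsection{Setup and notation}

We observe i.i.d.\ pairs $(Y_i,X_i)$, $i=1,\dots,n$, and unit $i$ is treated when $X_i\ge0$. Subscripts $+$ and $-$ refer to the treated and untreated sides, and are dropped when one side is discussed alone. The model is
\begin{equation}\label{eq:model}
Y_i=m_\pm(X_i)+\sigma_\pm(X_i)\eps_i,\qquad \eps_i\mid X_i\sim F_\pm ,
\end{equation}
and the parameter of interest is $\tau=m_+(0)-m_-(0)$. Fix $s\in(0,1]$, $L>1$ and an integer $k\ge1$.

\begin{assumption}\label{a:m}
On each side, $|m(x)-m(x')|\le L|x-x'|$ for $|x|,|x'|\le1$.
\end{assumption}
\begin{assumption}\label{a:sigma}
On each side, $1/L\le\sigma(x)\le L$ and $|\sigma(x)-\sigma(x')|\le L|x-x'|^s$ for $|x|,|x'|\le1$.
\end{assumption}
\begin{assumption}\label{a:x}
$X_i$ has a density with finite, positive one-sided limits $f_X(0\pm)$.
\end{assumption}
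\begin{assumption}\label{a:F}
$F_+$ and $F_-$ have mean zero, variance one and bounded densities.
\end{assumption}
\begin{assumption}\label{a:K}
The kernel $K$ is a symmetric probability density of bounded variation that vanishes outside $[-1,1]$.
\end{assumption}
\begin{assumption}\label{a:h}
For some $\gamma<\min\{1,2s(k+1)\}$, the bandwidth satisfies $\log n\le nh\le n^{\gamma}$ for large $n$.
\end{assumption}

The laws of $X$ and $\eps$ are fixed. The functions $m_\pm$ and $\sigma_\pm$ may change with $n$, so our limits are uniform over Assumptions \ref{a:m} and \ref{a:sigma}. Relative to Huang and Zhan (2022), we drop the symmetry and positivity of the error density and the differentiability of $\sigma$ and $f_X$. We add boundedness of the error density and slightly stronger conditions on $K$ and $h$, and we impose smoothness on a neighborhood of the cutoff. When $s\ge1/4$, the choice $k=1$ is allowed for every $h=n^{-a}$ with $0<a<1$.

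Let $\mu_j=\int_0^1u^jK(u)\,du$. The equivalent kernel of LLR and its two constants are
\[
K^*(u)=\frac{(\mu_2-\mu_1u)K(u)}{\mu_0\mu_2-\mu_1^2},\qquad a_K=\int_0^1u^2K^*(u)\,du,\qquad b_K=\int_0^1K^*(u)^2\,du .
\]
We write $\hat\tau_{\rm LLR}$ for the LLR estimator and $\mathbf X=(X_1,\dots,X_n)$.

Let $\cT_k$ be the set of $\varphi\in C^k(\R)$ such that $(1+|y|)^j|\varphi^{(j)}(y)|$ is bounded for $0\le j\le k$. For $\eps\sim F$, define
\begin{equation}\label{eq:V}
V_k(F)=\inf\Big\{\Var\big(\eps-\varphi(\eps)\big):\ \varphi\in\cT_k,\ E\varphi'(\eps)=0,\ E\big[\eps^j\varphi^{(j)}(\eps)\big]=0,\ 1\le j\le k\Big\}.
\end{equation}
The constraints make the mean of $\varphi(\eps)$ insensitive to a shift of $\eps$ to first order, and to a rescaling of $\eps$ to order $k$. Put
\[
v_\pm=\frac{\sigma_\pm^2(0)\,V_k(F_\pm)}{f_X(0\pm)} .
\]

\subsection{The shape-adjusted estimator}

Standardize a short block of neighboring outcomes by its own mean and spread. A statistic of the standardized block, such as its skewness, hardly depends on $m$ or $\sigma$. Yet it can be correlated with the average error in the block, so it can serve as a control variate. We describe the construction for $X_i\ge0$. The other side is handled separately by reflection.

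For a nonconstant $y\in\R^B$ with average $\bar y$, let
\[
\rho(y)=\Big\{\sum_{i=1}^B(y_i-\bar y)^2\Big\}^{1/2},\qquad z(y)=\frac{(y_1-\bar y,\dots,y_B-\bar y)}{\rho(y)} .
\]
Let $\cS_B$ consist of the functions $\Psi(y)=P(z(y))$ with $P$ a symmetric polynomial. Let $\cS_{B,J}$ be the subset for which $P$ has degree at most $J$ and the absolute values of its coefficients sum to at most $J$. Set
\[
J=4k+2+\lceil\log\log n\rceil,\qquad H=1/\log n .
\]

The control variate is chosen from the \emph{calibration sample}, the observations with $H<X_i\le2H$. For each $B$ with $4k+2\le B\le J$, sort this sample by $X_i$ and cut it into $N=N_B$ consecutive groups of size $B+k$, ignoring any remainder. In group $b$, let $\mathbf Y_b\in\R^B$ hold the first $B$ outcomes, with average $\bar Y_b$, and let $Y'_{b,1},\dots,Y'_{b,k}$ be the others. For $\Psi\in\cS_{B,J}$ and a multi-index $\nu=e_{i_1}+\dots+e_{i_j}$ with $i_1\le\dots\le i_j$ and $j\le k$, define
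\begin{align}
\hat c_\nu(\Psi)&=\frac1N\sum_b\partial^\nu\Psi(\mathbf Y_b)\prod_{l=1}^j\big(Y_{b,i_l}-Y'_{b,l}\big),\label{eq:chat}\\
\hat Q(\Psi)&=\frac BN\sum_b\Big[\{\Psi(\mathbf Y_b)-\hat c_0(\Psi)\}^2-2(\bar Y_b-Y'_{b,1})\Psi(\mathbf Y_b)\Big].\notag
\end{align}
Here $\hat c_0(\Psi)$ is simply the average of $\Psi(\mathbf Y_b)$. Let $(\hat B,\hat\Psi)$ be a measurable minimizer of $\hat Q$ over these $B$ and $\Psi$, subject to
\begin{equation}\label{eq:constraint}
|\hat c_\nu(\Psi)|\le e^{\sqrt{\log n}}\big(n^{-s(k+1-|\nu|)}+n^{-1/2}\big),\qquad 2\le|\nu|\le k .
\end{equation}
For each $B$ this is a convex quadratic program in which $\Psi=0$ is feasible. The constraints guard against variation of $\sigma$ within a block, and there are none when $k=1$.

Next sort the observations with $0\le X_i\le H$ and cut them into blocks of size $\hat B$, starting at the cutoff. If $i$ lies in the block with outcome vector $\mathbf Y_b$, set
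\[
Y_i^*=Y_i-\hat\Psi(\mathbf Y_b)+\hat c_0(\hat\Psi).
\]
Outcomes in an incomplete last block are left unchanged. The \emph{shape-adjusted estimator} $\hat\tau$ is the LLR estimator of the jump computed from $(Y_i^*,X_i)$. It uses no pilot estimate of $m$, $\sigma$ or the error density.

Let $\cG$ be the $\sigma$-field generated by $\mathbf X$ and the outcomes with $|X_i|>H$.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{a:m} to \ref{a:h},
\begin{align}
E(\hat\tau\mid\cG)&=E(\hat\tau_{\rm LLR}\mid\mathbf X)+o_p\big((nh)^{-1/2}\big),\label{eq:bias}\\
\Var(\hat\tau\mid\cG)&=\frac{b_K}{nh}\left\{\frac{\sigma_+^2(0)V_k(F_+)}{f_X(0+)}+\frac{\sigma_-^2(0)V_k(F_-)}{f_X(0-)}\right\}+o_p\Big(\frac1{nh}\Big).\label{eq:var}
\end{align}
If $V_k(F_\pm)>0$, then
\[
\frac{\sqrt{nh}\,\{\hat\tau-E(\hat\tau_{\rm LLR}\mid\mathbf X)\}}{\sqrt{b_K(v_++v_-)}}\overset d\to N(0,1).
\]
If $m_\pm$ are fixed and twice differentiable at the cutoff, the centering is $\tau+\frac12a_K\{m_+''(0)-m_-''(0)\}h^2+o_p(h^2)$.
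\end{theorem}

\subsection{Efficiency relative to LLR and LCQR}

The variance of LLR is \eqref{eq:var} with $1$ in place of $V_k$. By Theorem 1 of Huang and Zhan (2022), the variance of LCQR with $q$ quantiles is \eqref{eq:var} with a constant $b_Y$ in place of $b_KV_k$. We recall $b_Y$ in the proof of the next proposition.

Let $f$ be the density of $F$. The Fisher information is $I(F)=\int (f')^2/f$ if $f$ is absolutely continuous, and $I(F)=\infty$ otherwise. When it is finite, write $\ell=-f'/f$. The following condition is not needed for Theorems \ref{thm:main} and \ref{thm:t}.

\begin{assumption}\label{a:R}
$I(F)<\infty$, and there are $\ell_1,\dots,\ell_k\in L^2(F)$ such that $E[\{(y\frac{d}{dy})^j\varphi\}(\eps)]=E[\varphi(\eps)\ell_j(\eps)]$ for all $\varphi\in C_c^\infty(\R)$.
\end{assumption}

Thus $\ell_j$ is the score of order $j$ for the logarithm of the scale.

\begin{proposition}\label{prop}
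Let $F$ satisfy Assumption \ref{a:F}.
\begin{enumerate}
\item[(a)] $1/I(F)\le V_1(F)\le V_2(F)\le\dots\le1$. If $F$ is symmetric, then $V_k(F)=1/I(F)$ for all $k$.
\item[(b)] If $f$ is symmetric, continuous and positive, then $b_KV_k(F)\le b_Y$ for every $q$. Equality requires that $I(F)<\infty$ and that $\ell$ be a step function.
\item[(c)] Under Assumption \ref{a:R}, $1/V_k(F)=\min_{a\in\R^k}E\{\ell(\eps)+\sum_{j=1}^ka_j\ell_j(\eps)\}^2$.
\item[(d)] There is an $F$ that satisfies Assumption \ref{a:R} for every $k$ and has
\[
\frac1{V_k(F)}=3e^4-\frac{e^3}2\sum_{j=1}^k\frac{j^2}{j!},\qquad I(F)=3e^4 .
\]
For this $F$, every inequality in (a) is strict.
\end{enumerate}
\end{proposition}

Suppose $F_+=F_-$ and each method uses the bandwidth that minimizes its asymptotic mean squared error. The efficiency of $\hat\tau$ relative to LLR is then $V_k^{-4/5}$. Table \ref{tab} gives examples, with the LCQR entries taken from Table 1 of Huang and Zhan (2022).

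\begin{table}[ht]
\centering
\caption{Asymptotic efficiency relative to LLR (triangular kernel, $k=1$)}\label{tab}
\begin{tabular}{lccccc}
\toprule
&\multicolumn{3}{c}{LCQR}&\multicolumn{2}{c}{Shape-adjusted}\\
\cmidrule(lr){2-4}\cmidrule(lr){5-6}
Standardized error law&$q=1$&$q=5$&$q=99$&$V_1$&Efficiency\\
\midrule
Normal&0.697&0.929&0.982&1&1.000\\
Laplace&1.741&1.332&1.230&1/2&1.741\\
Student $t_3$&1.472&1.640&1.485&1/2&1.741\\
Lognormal$(0,1)$&\multicolumn{3}{c}{not covered}&0.634&1.439\\
\bottomrule
\end{tabular}
\end{table}

The last row follows from part (c), which gives $V_1=(2e^3-2e+1)/\{(2e^2-e)(e^2-e)\}$.

\section{Inference at the cutoff}

\subsection{The sharp case}

On each side, split the sorted calibration sample into disjoint adjacent pairs, and let $\hat\sigma^2$ be half the average squared difference of the outcomes in a pair. We estimate $\sigma^2(0)V_k(F)$ by
\[
\hat\varsigma^2=\max\{\hat\sigma^2+\hat Q(\hat\Psi),\,1/n\}.
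\]
When the same kernel and bandwidth are used to estimate the bias, the bias-corrected local linear intercept is the local quadratic intercept (Calonico et al., 2014). Let $w_{\pm,i}$ be the local quadratic intercept weights, and put
\begin{equation}\label{eq:lin}
\hat\tau_w=\sum_iw_{+,i}Y_i^*-\sum_iw_{-,i}Y_i^*,\qquad
\widehat{\rm se}_w^{\,2}=\hat\varsigma_+^2\sum_iw_{+,i}^2+\hat\varsigma_-^2\sum_iw_{-,i}^2 .
\end{equation}

\begin{theorem}\label{thm:t}
Let Assumptions \ref{a:m} to \ref{a:h} hold, with $V_k(F_\pm)>0$ and $nh^7\to0$. Suppose that, for a fixed $M$, each of $m_\pm$ is within $M|x|^3$ of a quadratic for $|x|\le1$. Then
\[
\frac{\hat\tau_w-\tau}{\widehat{\rm se}_w}\overset d\to N(0,1),\qquad \hat\varsigma_\pm^2=\sigma_\pm^2(0)V_k(F_\pm)+o_p(1).
\]
\end{theorem}

The usual robust standard error has $\sigma_\pm^2(0)$ in place of $\sigma_\pm^2(0)V_k(F_\pm)$. At the same bandwidth, our interval is therefore asymptotically no longer. The condition $V_k>0$ holds whenever the Fisher information is finite.

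\subsection{The fuzzy case}

Let $T_i$ be the treatment indicator in a fuzzy design. Following Feir et al.\ (2016), the hypothesis that the effect equals $\tau_0$ can be tested as the absence of a jump in the conditional mean of $Y_i-\tau_0T_i$. Theorem \ref{thm:t} gives the following at once.

\begin{corollary}
If, under the null hypothesis, the outcome $Y_i-\tau_0T_i$ satisfies \eqref{eq:model} and the conditions of Theorem \ref{thm:t}, then $\hat\tau_w/\widehat{\rm se}_w$ computed from that outcome is asymptotically $N(0,1)$.
\end{corollary}

This covers the constant-effect model $Y=\tau_0T+m(X)+\sigma(X)\eps$, with $T$ depending on $(X,\eps)$ in any way. It places no condition on the strength of the first stage.

\subsection{Optimality}

Fix an integer $p\ge2$, a constant $M>0$ and values $\sigma_\pm(0)\in(1/L,L)$. Let $\cP$ be the set of all $(m_\pm,\sigma_\pm)$ with these values that satisfy Assumptions \ref{a:m} and \ref{a:sigma}, and for which each of $m_\pm$ is within $M|x|^p$ of a polynomial of degree less than $p$ for $|x|\le1$. In this subsection $h=n^{-1/(2p+1)}$ and $k$ is given by \eqref{eq:k}. Then $h^p=(nh)^{-1/2}$ and Assumption \ref{a:h} holds.

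For $\Delta>0$ and a level $\alpha\in(0,1)$, consider testing
\[
H_0:\tau\le\tau_0\qquad\text{against}\qquad H_1:\tau\ge\tau_0+\Delta h^p .
\]
Let $P_p$ minimize $\int_0^\infty(|P(u)|-u^p)_+^2\,du$ over polynomials of degree less than $p$ with $P(0)=1$. The Sacks--Ylvisaker kernel is
\[
g_p(u)=\operatorname{sign}(P_p(u))\,(|P_p(u)|-u^p)_+,\qquad u\ge0 .
\]
With $\|\cdot\|$ the norm of $L^2[0,\infty)$, set
\[
\Omega=v_+^{\frac p{p+1}}+v_-^{\frac p{p+1}},\qquad \lambda=\Big(\frac\Delta{2M\Omega}\Big)^{1/p},\qquad \lambda_\pm=\lambda v_\pm^{\frac1{p+1}},\qquad \kappa=\Delta\|g_p\|\sqrt{\lambda/\Omega}.
\]

The test is built as follows. On each side, let $\hat f$ be the number of observations with $|X_i|\le H$ divided by $nH$. Compute $\hat\lambda_\pm$ from $\hat v_\pm=\hat\varsigma_\pm^2/\hat f_\pm$. With $u_i=|X_i|/(\hat\lambda_\pm h)$, give the observations on that side the weights
\begin{equation}\label{eq:optw}
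w_{\pm,i}=\frac1{n\hat\lambda_\pm h\hat f_\pm}\left\{\frac{g_p(u_i)}{\int g_p}+\hat P_\pm(u_i)1\{u_i\le1\}\right\},
\end{equation}
where the polynomial $\hat P_\pm$ of degree less than $p$ is chosen so that $\sum_iw_{\pm,i}u_i^j=1\{j=0\}$ for $0\le j<p$. Use these weights in \eqref{eq:lin}, and reject when
\begin{equation}\label{eq:test}
\hat\tau_w-\tau_0>M\sum_i(|w_{+,i}|+|w_{-,i}|)|X_i|^p+z_{1-\alpha}\,\widehat{\rm se}_w .
\end{equation}
Here $\Phi$ is the standard normal distribution function and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

\begin{theorem}\label{thm:opt}
Let Assumptions \ref{a:x} to \ref{a:K} hold, let $F_\pm$ satisfy Assumption \ref{a:R}, and suppose $p/\{(2p+1)s\}\notin\{2,3,\dots\}$. The competing procedures below may depend on $F_\pm$, $f_X$ and $\sigma_\pm(0)$.
\begin{enumerate}
\item[(a)] Let $p=2$. If an estimator $\tilde\tau$ satisfies $\sqrt{nh}\{\tilde\tau-E(\hat\tau_{\rm LLR}\mid\mathbf X)\}\overset d\to N(0,v)$ along every sequence in $\cP$, then $v\ge b_K(v_++v_-)$. The estimator $\hat\tau$ attains this bound.
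\item[(b)] Every sequence of tests with $\limsup_n\sup_{\cP\cap H_0}P(\text{reject})\le\alpha$ satisfies
\[
\limsup_{n\to\infty}\ \inf_{\cP\cap H_1}P(\text{reject})\le\Phi(\kappa-z_{1-\alpha}).
\]
The test \eqref{eq:test} satisfies this size condition, and its minimum power over $\cP\cap H_1$ converges to $\Phi(\kappa-z_{1-\alpha})$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $p=2$, the efficient factor is $V_1$ when $s>1/5$, $V_2$ when $2/15<s<1/5$, $V_3$ when $1/10<s<2/15$, and so on. The reason is that $\sigma$ can fluctuate by $n^{-s}$ between neighboring observations. The $j$th moment of these fluctuations changes the apparent error law by $n^{-sj}$ in the direction $\ell_j$. This can mask part of a change in the mean when $n^{-sj}$ exceeds $n^{-p/(2p+1)}$. By Proposition \ref{prop}(d), every step can be strict.
\end{remark}

\begin{remark}
When $k=1$, the proof of (a) uses only scale functions with uniformly bounded second derivatives. So $V_1$ remains the bound in (a) when $\sigma$ is required to be as smooth as $m$. The difference from the Fisher bound can be large: for lognormal errors, $V_1\approx0.634$ and $1/I\approx0.014$.
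\end{remark}

\section{Conclusions}

In the location-scale RD model, a control variate built from standardized blocks of outcomes reduces the variance of LLR by the factor $V_k(F)$ and leaves its bias unchanged to first order. Under Assumption \ref{a:R} this factor is optimal, and ignorance of $F$ has no first-order cost.

The results have limits. They are uniform in $m$ and $\sigma$ but pointwise in $F$. Like the theorems of Huang and Zhan (2022), and unlike LLR, they need the standardized error law to be constant on each side. The user must supply a lower bound for $s$, and the constant at the jump points of \eqref{eq:k} remains open. Finally, $J$, $H$ and the tolerance in \eqref{eq:constraint} were chosen for the proofs, and we make no claim about finite-sample performance.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Armstrong, T. B. and Koles\'ar, M. (2018). Optimal inference in a class of regression models. \emph{Econometrica}, 86, 655--683.
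\item Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.
\item Calonico, S., Cattaneo, M. D., Farrell, M. H. and Titiunik, R. (2019). Regression discontinuity designs using covariates. \emph{Review of Economics and Statistics}, 101, 442--451.
\item Calonico, S., Cattaneo, M. D. and Titiunik, R. (2014). Robust nonparametric confidence intervals for regression-discontinuity designs. \emph{Econometrica}, 82, 2295--2326.
\item Chen, Y. and Lin, L. (2022). Global bias-corrected divide-and-conquer by quantile-matched composite for general nonparametric regressions. arXiv:2201.12597.
\item Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Annals of Statistics}, 22, 238--270.
\item Fan, J. and Gijbels, I. (1996). \emph{Local Polynomial Modelling and Its Applications}. Chapman and Hall.
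\item Feir, D., Lemieux, T. and Marmer, V. (2016). Weak identification in fuzzy regression discontinuity designs. \emph{Journal of Business \& Economic Statistics}, 34, 185--196.
\item Huang, X. and Zhan, Z. (2022). Local composite quantile regression for regression discontinuity. \emph{Journal of Business \& Economic Statistics}, 40. arXiv:2009.03716.
\item Huber, P. J. (1981). \emph{Robust Statistics}. Wiley.
\item Kagan, A. M. (1966). On the estimation theory of location parameter. \emph{Sankhy\=a A}, 28, 335--352.
\item Kai, B., Li, R. and Zou, H. (2010). Local composite quantile regression smoothing: an efficient and safe alternative to local polynomial regression. \emph{Journal of the Royal Statistical Society B}, 72, 49--69.
\item Linton, O. and Xiao, Z. (2007). A nonparametric regression estimator that adapts to error distribution of unknown form. \emph{Econometric Theory}, 23, 371--413.
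\item Noack, C., Olma, T. and Rothe, C. (2021). Flexible covariate adjustments in regression discontinuity designs. arXiv:2107.07942.
\item Pitman, E. J. G. (1939). The estimation of the location and scale parameters of a continuous population of any given form. \emph{Biometrika}, 30, 391--421.
\item Sacks, J. and Ylvisaker, D. (1978). Linear estimation for approximately linear models. \emph{Annals of Statistics}, 6, 1122--1137.
\item Sun, J., Gai, Y. and Lin, L. (2013). Weighted local linear composite quantile estimation for the case of general error distributions. \emph{Journal of Statistical Planning and Inference}, 143, 1049--1063.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. \emph{Annals of Statistics}, 36, 646--664.
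\item Waterman, R. P. and Lindsay, B. G. (1996). Projected score methods for approximating conditional scores. \emph{Biometrika}, 83, 1--13.
\item Young, E. H., Shah, R. D. and Samworth, R. J. (2026). Outrigger local polynomial regression. arXiv:2603.11282.
\item Zhao, Z. and Xiao, Z. (2014). Efficient regressions via optimally combining quantile information. \emph{Econometric Theory}, 30, 1272--1314.
\end{list}}

\newpage
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\begin{center}{\large\bf Supplementary Material}\end{center}

\subsection*{S.1\quad Notation}

We work on the treated side unless both sides are mentioned. In expectations, a function of several variables is evaluated at a vector $\boldsymbol\eps$ of i.i.d.\ draws from $F$. The letter $C$ denotes a constant that may change between lines. The function $\chi$ is smooth and even, takes values in $[0,1]$, equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. We call $\varphi\in\cT_k$ \emph{admissible} if it meets the constraints in \eqref{eq:V}.

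For a function $\Psi$ on $\R^B$, put
\begin{gather*}
D^\nu\Psi(y)=y^\nu\partial^\nu\Psi(y),\qquad c_\nu(\Psi)=E\,D^\nu\Psi(\boldsymbol\eps),\qquad d_j(\Psi)=\max_{|\nu|=j}|c_\nu(\Psi)|,\\
\cV(\Psi)=B\Var\{\bar\eps-\Psi(\boldsymbol\eps)\},\qquad W(y)=1+\frac{1+\max_i|y_i|}{\rho(y)} .
\end{gather*}
If $\Psi$ is scale invariant, $\partial^\nu\Psi$ is homogeneous of degree $-|\nu|$, and Euler's identity gives
\begin{equation}\label{eq:euler}
\sum_{i=1}^Bc_{\nu+e_i}(\Psi)=-|\nu|\,c_\nu(\Psi).
\end{equation}
Taking $\nu=0$ shows that $d_1(\Psi)=0$ if $\Psi$ is also symmetric.

A partial derivative of order $j$ of a coordinate of $z(y)$ is bounded by $C_j\rho(y)^{-j}$, with $C_j$ free of $B$. The product rule then gives, for $\Psi\in\cS_{B,J}$ and for any monomial in $z(y)$ of degree at most $J$,
\begin{equation}\label{eq:deriv}
|\partial^\nu\Psi(y)|\le C_kJ^{|\nu|+1}\rho(y)^{-|\nu|},\qquad|\nu|\le k+1 .
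\end{equation}

We use three standard facts.
\begin{enumerate}
\item[(F1)] For a square-integrable function $G$ of independent variables, $\Var G\ge\sum_i\Var E(G\mid\eps_i)$.
\item[(F2)] Let $G$ be a bounded function of $r$ variables, and define its projection by $\varphi_G(y)=\sum_{i=1}^r\{E(G\mid\eps_i=y)-EG\}$. Let $U_B$ be the average of $G$ over all ordered $r$-tuples of distinct variables out of $B$. Then $B\Var\{U_B-B^{-1}\sum_{i\le B}\varphi_G(\eps_i)\}\to0$ as $B\to\infty$.
\item[(F3)] If $\xi_i$ are i.i.d.\ with mean zero and finite variance, the variables $r^{-1}(\sum_{i\le r}\xi_i)^2$, $r\ge1$, are uniformly integrable.
\end{enumerate}
For the first two, see van der Vaart (1998, Chapters 11 and 12). The third holds because these nonnegative variables converge in law and their means equal the mean of the limit.

\subsection*{S.2\quad Lemmas and proofs for Theorems \ref{thm:main} and \ref{thm:t} and Proposition \ref{prop}}

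\begin{lemma}\label{l:mom}
Let $Z_1,\dots,Z_B$ be independent, with densities and second moments bounded by $A$. If $q$ is a positive integer and $B\ge2q+2$, then $EW(Z)^q\le C(q,A)$.
\end{lemma}

\begin{proof}
Since $|y_i-y_j|\le2\rho(y)$, we have $W(y)\le3+(1+\min_i|y_i|)/\rho(y)$. This bound cannot increase when coordinates are added, because $\rho(y)^2=\min_a\sum_i(y_i-a)^2$. So take $B=2q+2$. Conditioning on $Z_1$ gives $P(\rho(Z)\le t)\le(4At)^{2q+1}$. Also $P(\min_i|Z_i|>t)\le(A/t^2)^{2q+2}$. Hence $1/\rho(Z)$ and $\min_i|Z_i|$ have bounded moments of order $2q$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{lemma}\label{l:dual}
There are $\varphi_1,\dots,\varphi_k\in\cT_k$ with $E\varphi_j'(\eps)=0$ and $E[\eps^l\varphi_j^{(l)}(\eps)]=1\{l=j\}$ for $1\le j,l\le k$.
\end{lemma}

\begin{proof}
It is enough to show that the $k+1$ functionals in \eqref{eq:V} are linearly independent. Suppose that $a_0E\varphi'+\sum_ja_jE[\eps^j\varphi^{(j)}]=0$ on $\cT_k$. Take $\varphi(y)=y\chi(y/R)$. Then $|y^j\varphi^{(j)}(y)|\le C|y|$, so letting $R\to\infty$ and using $E\eps=0$ gives $a_0=0$. Next take the real and imaginary parts of $|y|^{\mathrm it}\chi(R^{-1}\log|y|)$. Letting $R\to\infty$ gives
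\[
E|\eps|^{\mathrm it}\sum_{j=1}^ka_j\,\mathrm it(\mathrm it-1)\cdots(\mathrm it-j+1)=0 .
\]
The first factor is nonzero for small $t$. So the polynomial vanishes, and all $a_j$ are zero.
\end{proof}

The next lemma shows that exactly invariant statistics of finite blocks reach $V_k$ and do not go below it.

\begin{lemma}\label{l:approx}
(a) For every $\eta>0$ there are $B\ge4k+2$ and $\Psi\in\cS_B$ with $d_1(\Psi)=\dots=d_k(\Psi)=0$ and $\cV(\Psi)\le V_k(F)+\eta$.

(b) For all $B\ge4k+2$ and $\Psi\in\cS_B$, we have $\cV(\Psi)^{1/2}\ge V_k(F)^{1/2}-CB\max_{1\le j\le k}d_j(\Psi)$, where $C$ depends only on $F$ and $k$.
\end{lemma}

\begin{proof}
(a) Let $r_0=12k+2$. For a vector $y$ of length at least $r_0$, let $W_*(y)$ be the maximum of $W$ over its subvectors of length $r_0$. By Lemma \ref{l:mom}, $EW_*^{6k}<\infty$. Call a function $G$ of at least $r_0$ variables a \emph{shape statistic} if
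\begin{itemize}
\item it is $C^k$ on the set where no $r_0$ coordinates are all equal,
\item it is invariant under common shifts and positive rescalings of its arguments, and
\item $|D^\nu G|\le C_GW_*^{|\nu|}$ for $0\le|\nu|\le k$.
\end{itemize}
Linear combinations, products, permutations of the arguments and the addition of unused arguments preserve this class. Write $\lambda_j(G)=\sum_ic_{je_i}(G)$.

\medskip\noindent\emph{Step 1: If $\varphi\in\cT_k$ and $E\varphi'=E[\eps\varphi']=0$, there are shape statistics $G_r$ such that $\varphi_{G_r}\to\varphi-E\varphi$ in $L^2(F)$ and $\lambda_j(G_r)\to E[\eps^j\varphi^{(j)}]$ for $1\le j\le k$.}

Take one variable $y_0$ and $r$ further groups of $r_0$ variables. Let $\bar y_l$, $\rho_l$ and $W_l$ be the average, $\rho$ and $W$ of group $l$. With $\omega=E\rho_1$, put
\[
A=\frac1r\sum_l\bar y_l,\qquad S=\frac1{r\omega}\sum_l\rho_l,\qquad G_r=\varphi\Big(\frac{y_0-A}S\Big),\qquad \pi_l=\frac{\rho_l}{r\omega S}.
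\]
The $\pi_l$ sum to one. Let $\Theta(y_0,a,v)=\varphi((y_0-a)/v)$, and let $\partial^d$ be any derivative of order $d$ in $(a,v)$. The definition of $\cT_k$ gives
\begin{equation}\label{eq:theta}
|y_0^i\,\partial_{y_0}^i\partial^d\Theta|\le Cv^{-d}(1+|a|/v)^i,\qquad i+d\le k .
\end{equation}
Derivatives of $A$ and $S$ that involve two groups vanish. For $\beta$ supported on group $l$ with $1\le|\beta|\le k$,
\begin{equation}\label{eq:AS}
|D^\beta A|+|D^\beta S|\le CS\pi_lW_l^{|\beta|},\qquad\text{and also}\qquad |A|/S\le C\sum_l\pi_lW_l .
\end{equation}
These constants do not depend on $r$. By the chain rule, $G_r$ is a shape statistic.

Let $\Gamma(a,v)=E\Theta(\eps,a,v)$. This function is bounded and $C^1$, $v|\nabla\Gamma(a,v)|$ is bounded, and $\nabla\Gamma(0,1)=0$ by the hypothesis on $\varphi$. As $r\to\infty$, $(A,S)\to(0,1)$ and $\max_l\pi_l\to0$ in probability.

The term of $\varphi_{G_r}$ that comes from $y_0$ converges boundedly to $\varphi-E\varphi$. By the Cauchy--Schwarz inequality and (F1), the sum of the other $rr_0$ terms has squared norm at most $rr_0\Var\Gamma(A,S)$. The ratio $|\Gamma(a,v)-\Gamma(0,1)|/|(a,v-1)|$ is bounded and tends to zero at $(0,1)$. So (F3) gives $r\Var\Gamma(A,S)\to0$, which proves the first claim.

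For the second claim, let
\[
T_r=\sum_l\pi_lW_l^k=\frac{r^{-1}\sum_l\rho_lW_l^k}{r^{-1}\sum_l\rho_l}.
\]
The numerator is bounded in $L^{3/2}$, since $E(\rho_1W_1^k)^{3/2}\le(E\rho_1^2)^{3/4}(EW_1^{6k})^{1/4}$. The reciprocal of the denominator is at most $r^{-1}\sum_lW_l$, which is bounded in $L^6$. So $T_r$ is bounded in $L^{6/5}$ and is uniformly integrable.

The term of $\lambda_j(G_r)$ that comes from $y_0$ is the mean of $\eps_0^jS^{-j}\varphi^{(j)}((\eps_0-A)/S)$. By \eqref{eq:theta}, \eqref{eq:AS} and Jensen's inequality, this variable is at most $CT_r$ in absolute value. Its mean therefore tends to $E[\eps^j\varphi^{(j)}]$. In the other terms, integrate out $\eps_0$, which turns $\Theta$ into $\Gamma$. Apply the chain rule, and separate the first derivatives of $\Gamma$ from the higher ones. By \eqref{eq:theta} and \eqref{eq:AS}, the sum of these terms is at most
\[
CE\Big[\Big(S|\nabla\Gamma(A,S)|+\max_l\pi_l\Big)T_r\Big]
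\]
in absolute value. The factor in parentheses is bounded and tends to zero in probability, so the expectation tends to zero.

\medskip\noindent\emph{Step 2: Removing the remaining derivatives.}
Give the indeterminate $x_j$ weight $j$. Let $\mathcal A$ be the algebra $\R[x_2,\dots,x_k]$ with all monomials of weight above $k$ set to zero. Let $\mathfrak m$ be the ideal generated by $x_2,\dots,x_k$, so that $\mathfrak m^{k+1}=0$. For $k=1$, $\mathcal A=\R$ and the corrections below are empty. With $x_0=1$ and $x_1=0$, define
\[
P_G=\sum_{|\nu|\le k}c_\nu(G)\prod_i\frac{x_{\nu_i}}{\nu_i!}\in\mathcal A .
\]
The map $G\mapsto P_G$ is linear, and it is unchanged by permuting arguments or adding unused ones. If $G$ and $G'$ use disjoint variables, independence gives $P_{GG'}=P_GP_{G'}$. Modulo $\mathfrak m^2$, we have $P_G=EG+\sum_{j=2}^k\lambda_j(G)x_j/j!$.

By Step 1 and Lemma \ref{l:dual}, the linear map $G\mapsto(\lambda_2(G),\dots,\lambda_k(G))$ has dense range in $\R^{k-1}$, so it is onto. Hence there are shape statistics $G^{(2)},\dots,G^{(k)}$ with mean zero and $P_{G^{(j)}}=x_j$ modulo $\mathfrak m^2$. Consider a product $G^{(j_1)}\cdots G^{(j_d)}$ on disjoint variables, with $d\ge2$. Its projection is zero, because conditioning on one variable leaves an independent factor with mean zero. Its image in $\mathcal A$ is $x_{j_1}\cdots x_{j_d}$ modulo $\mathfrak m^{d+1}$. By downward induction on $d$, these images span $\mathfrak m^2$.

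Now choose an admissible $\varphi$ with $\Var(\eps-\varphi)<V_k+\eta$, and take $G_r$ from Step 1. Subtract $\sum_{j=2}^k\lambda_j(G_r)G^{(j)}/j!$. This removes the linear part of $P_{G_r}$ and changes the projection by $o(1)$. Then subtract a combination of the products above to remove the part in $\mathfrak m^2$, which leaves the projection unchanged. For large $r$ we obtain a shape statistic $G$ with $P_G$ constant and $\Var(\eps-\varphi_G)<V_k+\eta$.

\medskip\noindent\emph{Step 3: Symmetrizing.}
Form $U_B$ from $G$ as in (F2), and fix $B$ so large that $\cV(U_B)<V_k+\eta$. We have $P_{U_B}=P_G$, and $c_\nu(U_B)$ depends only on the multiset of nonzero entries of $\nu$. Therefore $c_\nu(U_B)=0$ whenever $1\le|\nu|\le k$ and no entry of $\nu$ equals one.

For the other $\nu$, use induction on the number of nonzero entries. Write $\nu=\nu'+e_i$ with $\nu'_i=0$, and let $\nu'$ have $d$ nonzero entries. By \eqref{eq:euler},
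\[
(B-d)\,c_\nu(U_B)=-|\nu'|\,c_{\nu'}(U_B)-\sum_{l:\,\nu'_l>0}c_{\nu'+e_l}(U_B).
\]
The right side is zero if $d=0$, and it is zero by the induction hypothesis otherwise. So $d_j(U_B)=0$ for $1\le j\le k$.

\medskip\noindent\emph{Step 4: Passing to polynomials.}
Let $\chi_R(y)=\prod_{y'}\chi\big(\rho(y)/\{R\rho(y')\}\big)$, where $y'$ runs over the subvectors of length $r_0$. Each factor is a function of $\log\rho(y)-\log\rho(y')$ whose derivatives are bounded uniformly in $R$. Since $W(y)\le W_*(y)$, it follows that $|D^\nu\chi_R|\le CW_*^{|\nu|}$ uniformly in $R$. By dominated convergence, $\chi_RU_B\to U_B$ in $L^2$ and $c_\nu(\chi_RU_B)\to0$ for $1\le|\nu|\le k$.

The function $\chi_RU_B$ is a symmetric $C^k$ function of $z(y)$ on the whole sphere $\{z:\sum_iz_i=0,\ |z|=1\}$. Extend it to $\R^B$, approximate it in $C^k$ by polynomials, and symmetrize. For a function $P$ of $z$, we have $|D^\nu(P\circ z)|\le C\|P\|_{C^k}W^{|\nu|}$. We thus obtain $\Psi_t\in\cS_B$ with $\Psi_t\to U_B$ in $L^2$ and $c(\Psi_t)\to0$, where $c=(c_\nu)_{1\le|\nu|\le k}$. The linear map $c$ on $\cS_B$ has a finite-dimensional range. Let $c^-$ be a linear right inverse on that range. Then $\Psi_t-c^-(c(\Psi_t))$ lies in the kernel of $c$ and tends to $U_B$ in $L^2$. This proves (a).

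\medskip
(b) Let $\varphi(y)=BE\Psi(y,\eps_2,\dots,\eps_B)$. We have
\[
(1+|y|)/\rho(y,\eps_2,\dots,\eps_B)\le2+W(\eps_2,\dots,\eps_B),
\]
so $\varphi\in\cT_k$ by \eqref{eq:deriv} and Lemma \ref{l:mom}. Shift invariance and symmetry give $E\varphi'=\sum_iE\partial_i\Psi=0$. Also $E[\eps^j\varphi^{(j)}]=Bc_{je_1}(\Psi)$. Hence $\varphi-\sum_jBc_{je_1}(\Psi)\varphi_j$ is admissible, with $\varphi_j$ from Lemma \ref{l:dual}. By (F1), $\cV(\Psi)\ge\Var(\eps-\varphi)$. The triangle inequality gives (b).
\end{proof}

\begin{lemma}\label{l:cal}
Under Assumptions \ref{a:m} to \ref{a:F},
\[
\cV(\hat\Psi/\sigma(0))=V_k(F)+o_p(1),\qquad\hat\varsigma^2=\sigma^2(0)V_k(F)+o_p(1).
\]
Moreover, with probability tending to one, every block $b$ in $[0,H]$ satisfies
\begin{align}
|E\{\hat\Psi(\mathbf Y_b)\mid\cG\}-\hat c_0(\hat\Psi)|&\le n^{o(1)}\big(n^{-s(k+1)}+n^{-1/2}\big),\label{eq:center}\\
E[\{\hat\Psi(\mathbf Y_b)-\hat\Psi(\boldsymbol\eps_b)\}^2\mid\cG]&\le n^{-2s+o(1)},\label{eq:l2}
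\end{align}
where $\boldsymbol\eps_b$ is the vector of errors in the block.
\end{lemma}

\begin{proof}
With probability tending to one, every subinterval of $[0,2H]$ of length $(\log n)^2/n$ contains an $X_i$. Condition on such an $\mathbf X$. Put $\delta=n^{-s}$. Write $\tO(\cdot)$ for a bound that holds up to a fixed power of $\log n$, uniformly over $B$, $\Psi\in\cS_{B,J}$ and groups of observations. Note that $1/N=\tO(1/n)$ and $2^J=\tO(1)$.

\medskip\noindent\emph{One group.}
Take $B+k$ consecutive observations in $[0,2H]$, the first at $x$. Write their outcomes as $m(x)+\sigma(x)Z_i$, where
\[
Z_i=t_i\eps_i+u_i,\qquad t_i=1+\tO(\delta),\qquad u_i=\tO(1/n).
\]
Let $Z$, $t$ and $u$ refer to the first $B$ observations, and use primes for the last $k$. By invariance, the summand in \eqref{eq:chat} is
\[
\zeta_\nu=\partial^\nu\Psi(Z)\prod_{l=1}^j(Z_{i_l}-Z'_l),\qquad j=|\nu| .
\]
By \eqref{eq:deriv}, $|\zeta_\nu|\le\tO(1)W(Z)^j\prod_l(1+|Z'_l|)$. The factors are independent, so $E\zeta_\nu^2=\tO(1)$ by Lemma \ref{l:mom} with $q=2k$.

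We expand along the segments from $\boldsymbol\eps$ to $t\boldsymbol\eps=(t_i\eps_i)_i$ and from $t\boldsymbol\eps$ to $Z$, with integral remainders. Almost surely these segments contain no constant vector, since the exceptional $\boldsymbol\eps$ lie on two-dimensional surfaces. At each point of either segment, Lemma \ref{l:mom} bounds the moments of $W$ up to order $2k\ge k+1$. A first-order expansion gives
\begin{equation}\label{eq:first}
E\{\Psi(Z)-\Psi(\boldsymbol\eps)\}^2=\tO(\delta^2).
\end{equation}

To compute $E\zeta_\nu$, first integrate out each $Z'_l$, which replaces it by $u'_l$. Then shrink $u$ and $u'$ linearly to zero. The derivative along this path is at most $\tO(1/n)W^{j+1}$, so
\[
E\zeta_\nu=t^\nu E\big[\boldsymbol\eps^\nu(\partial^\nu\Psi)(t\boldsymbol\eps)\big]+\tO(1/n).
\]
Expand $(\partial^\nu\Psi)(t\boldsymbol\eps)$ in $t$ to order $k-j$. The last expectation equals $\sum_{|\beta|\le k-j}(t-1)^\beta c_{\nu+\beta}(\Psi)/\beta!+\tO(\delta^{k+1-j})$. Therefore, for $0\le j\le k$,
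\begin{equation}\label{eq:mean}
E\zeta_\nu=t^\nu c_\nu(\Psi)+\tO\Big(\sum_{l=j+1}^k\delta^{l-j}d_l(\Psi)+\delta^{k+1-j}+\frac1n\Big).
\end{equation}

\medskip\noindent\emph{Sampling error.}
Consider the averages over groups of $\zeta_\nu$, of $\Psi(\mathbf Y_b)^2$ and of $(\bar Y_b-Y'_{b,1})\Psi(\mathbf Y_b)$. Each is a linear combination of averages built from single monomials in $z$, with coefficients of total size at most $J^2$. Over all $B$ and $\nu$, there are at most $J(J+1)^k2^{3J}=\tO(1)$ such averages of each type. Their summands are independent with second moments $\tO(1)$. Chebyshev's inequality and a union bound show that, with probability tending to one, all the averages are simultaneously within $\tO(n^{-1/2})$ of their means. We work on this event.

\medskip\noindent\emph{The constraints.}
If $d_1(\Psi)=\dots=d_k(\Psi)=0$, then \eqref{eq:mean} shows that $\Psi$ satisfies \eqref{eq:constraint} for large $n$, because $e^{\sqrt{\log n}}$ outgrows every power of $\log n$. Conversely, let $\Psi$ satisfy \eqref{eq:constraint}. Since $t^\nu\ge1/2$, downward induction on $j$ in \eqref{eq:mean} gives
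\begin{equation}\label{eq:dj}
d_j(\Psi)\le n^{o(1)}\big(\delta^{k+1-j}+n^{-1/2}\big),\qquad2\le j\le k,
\end{equation}
and $d_1(\Psi)=0$ by \eqref{eq:euler}.

The blocks in $[0,H]$ are conditionally independent of the calibration sample. Apply \eqref{eq:mean} with $\nu=0$ to such a block and to the calibration groups, and use \eqref{eq:dj}. Both terms on the left of \eqref{eq:center} are then within $n^{o(1)}(\delta^{k+1}+n^{-1/2})$ of $c_0(\hat\Psi)$, which proves \eqref{eq:center}. The bound \eqref{eq:l2} follows from \eqref{eq:first}.

\medskip\noindent\emph{The objective.}
By \eqref{eq:first}, $E[(\bar Y_b-Y'_{b,1})\Psi(\mathbf Y_b)]=\sigma(x)E[\bar\eps\Psi(\boldsymbol\eps)]+\tO(\delta)$. Replacing $\sigma(x)$ by $\sigma(0)$ changes $\hat Q$ by $O(J^2H^s)=o(1)$. So, uniformly in $B$ and $\Psi$,
\[
\hat Q(\Psi)=B\Var\Psi(\boldsymbol\eps)-2B\sigma(0)E[\bar\eps\Psi(\boldsymbol\eps)]+o(1)=\sigma^2(0)\{\cV(\Psi/\sigma(0))-1\}+o(1).
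\]
For $\Psi$ from Lemma \ref{l:approx}(a), the function $\sigma(0)\Psi$ is feasible for large $n$. Hence $\cV(\hat\Psi/\sigma(0))\le V_k+\eta+o(1)$ for every $\eta>0$. Lemma \ref{l:approx}(b) and \eqref{eq:dj} give the matching lower bound.

Finally, the difference of outcomes in a calibration pair is $\sigma(0)$ times the difference of errors, plus a term that is uniformly $o(1)$ in $L^2$. So $\hat\sigma^2=\sigma^2(0)+o_p(1)$, and the claim about $\hat\varsigma^2$ follows.
\end{proof}

\begin{lemma}\label{l:clt}
Let Assumptions \ref{a:m} to \ref{a:F} and \ref{a:h} hold. Let $w_i$ be $\cG$-measurable weights, indexed in increasing order of $X_i$, which with probability tending to one vanish unless $0\le X_i\le H/2$. Suppose that
\[
\sum_i|w_i|=O_p(1),\qquad\max_i|w_i|+\sum_i|w_{i+1}-w_i|=O_p\Big(\frac1{nh}\Big),
\]
and that $nh\sum_iw_i^2$ converges in probability to a positive constant. Then $R=\sum_iw_i\{Y_i^*-m(X_i)\}$ satisfies
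\[
E(R\mid\cG)=o_p\big((nh)^{-1/2}\big),\qquad\Var(R\mid\cG)=\sigma^2(0)V_k(F)\sum_iw_i^2+o_p\Big(\frac1{nh}\Big).
\]
If $V_k(F)>0$, the conditional law of $R/\{\sigma^2(0)V_k(F)\sum_iw_i^2\}^{1/2}$ given $\cG$ converges weakly in probability to $N(0,1)$.
\end{lemma}

\begin{proof}
Write $B=\hat B$. Let $\bar w_b$ be the average weight in block $b$, and let $b(i)$ be the block of $i$. The bound on the variation of the weights gives
\begin{equation}\label{eq:wbar}
\sum_iw_i^2-B\sum_b\bar w_b^2=\sum_i(w_i-\bar w_{b(i)})^2=O_p\Big(\frac J{(nh)^2}\Big)=o_p\Big(\frac1{nh}\Big).
\end{equation}
The claim about the mean follows from \eqref{eq:center} and Assumption \ref{a:h}.

Put $\xi_b=B\{\sigma(0)\bar\eps_b-\hat\Psi(\boldsymbol\eps_b)+c_0(\hat\Psi)\}$. Given $\cG$, these variables are i.i.d.\ with mean zero and variance $B\sigma^2(0)\cV(\hat\Psi/\sigma(0))$. The difference $R-E(R\mid\cG)-\sum_b\bar w_b\xi_b$ is the conditionally centered version of
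\[
\sum_i\{w_i\sigma(X_i)-\bar w_{b(i)}\sigma(0)\}\eps_i-B\sum_b\bar w_b\{\hat\Psi(\mathbf Y_b)-\hat\Psi(\boldsymbol\eps_b)\}.
\]
The first sum has conditional variance $o_p(1/(nh))$ by \eqref{eq:wbar} and Assumption \ref{a:sigma}. So does the second, by \eqref{eq:l2}. Lemma \ref{l:cal} and \eqref{eq:wbar} now give the variance formula.

For Lindeberg's condition it suffices that $B^{-1}E[\xi_b^21\{|\xi_b|>\eta\sqrt{nh}\}\mid\cG]\to0$ for each $\eta>0$. We have $|\xi_b|\le LB|\bar\eps_b|+2J^2$ and $J^2=o(\sqrt{nh})$. For large $n$, the event in the indicator therefore implies $|\xi_b|\le2LB|\bar\eps_b|$ and $B\bar\eps_b^2\ge\eta^2nh/(4L^2J)$. The last bound tends to infinity, so (F3) applies.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:t}]
The function $u\mapsto(nh)^{-1}\#\{i:0\le X_i\le uh\}$ converges in probability to $f_X(0+)u$. By monotonicity, the convergence is uniform on bounded sets. Let $\psi$ have bounded variation and bounded support, and let $\tilde h/h$ converge in probability to a positive constant. Integration by parts gives
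\begin{equation}\label{eq:riemann}
\frac1{n\tilde h}\sum_{X_i\ge0}\psi(X_i/\tilde h)\overset p\to f_X(0+)\int_0^\infty\psi(u)\,du .
\end{equation}
A local polynomial intercept has weights $(nh)^{-1}K(X_i/h)P_n(X_i/h)$, where $P_n$ is a polynomial. By \eqref{eq:riemann}, its coefficients converge in probability to a nonzero limit. These weights therefore meet the conditions of Lemma \ref{l:clt}. The sums $R$ for the two sides are independent given $\cG$.

For the local linear weights, the limit of $KP_n$ is $K^*/f_X(0+)$. Thus $nh\sum_iw_i^2\to b_K/f_X(0+)$ and $h^{-2}\sum_iw_iX_i^2\to a_K$ in probability. Theorem \ref{thm:main} follows from Lemma \ref{l:clt} and a Taylor expansion of $m$.

The local quadratic weights reproduce quadratics, so $|\sum_iw_im(X_i)-m(0)|\le Mh^3\sum_i|w_i|$. This is $o_p((nh)^{-1/2})$ when $nh^7\to0$. Theorem \ref{thm:t} follows from Lemmas \ref{l:cal} and \ref{l:clt}.
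\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
(a) The admissible sets decrease with $k$ and contain $\varphi=0$. We use the formula $I(F)=\sup(E\psi')^2/E\psi^2$, where $\psi$ ranges over $C_c^1(\R)$ with $E\psi^2>0$ (Huber, 1981, Section 4.4). By mollification, $C_c^\infty(\R)$ gives the same supremum. For admissible $\varphi$, take $\psi(y)=\{y-\varphi(y)+E\varphi\}\chi(y/R)$ and let $R\to\infty$. This gives $\Var(\eps-\varphi)\ge1/I(F)$.

Now let $F$ be symmetric, and take $\psi\in C_c^\infty$ with $E\psi'=1$ and $E\psi^2\le1/I(F)+\eta$. Its odd part has the same two properties, so assume that $\psi$ is odd. Put $\varphi(y)=y\chi(y/R)-a_R\psi(y)$, where $a_R\to1$ is chosen so that $E\varphi'=0$. Each $y^j\varphi^{(j)}(y)$ is odd, so $\varphi$ is admissible. As $R\to\infty$, $\Var(\eps-\varphi)\to E\psi^2$.

(b) Let $y_l=F^{-1}(l/(q+1))$ and $f_l=f(y_l)$ for $1\le l\le q$. Evaluated at the cutoff, the sandwich formula in Theorem 1 of Huang and Zhan (2022) reads
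\[
b_Y=\int_0^1K(u)^2\Var\Big\{\sum_{l=1}^q(a_l+a_0u)1\{\eps>y_l\}\Big\}du,
\]
where $a_0,\dots,a_q$ solve $f_l(\mu_0a_l+\mu_1a_0)=1/q$ for $1\le l\le q$ and $\sum_lf_l(\mu_1a_l+\mu_2a_0)=0$. Summing the first $q$ equations and using the last shows that $K(u)\sum_lf_l(a_l+a_0u)=K^*(u)$.

If $I(F)=\infty$, then $b_Y>0=b_KV_k$. Otherwise the covariance of $1\{\eps>y_l\}$ with $\ell(\eps)$ is $f_l$. By the Cauchy--Schwarz inequality, the integrand is at least $K^*(u)^2/I(F)$. Equality at any $u$ with $K^*(u)\ne0$ forces $\ell$ to be a step function. Integrate and use (a).

(c) By truncation and mollification, the identities in Assumption \ref{a:R} and the identity $E\varphi'=E[\varphi\ell]$ extend to $\cT_k$ and to $\varphi(y)=y$. The operators $(y\frac d{dy})^j$ and $y^j\frac{d^j}{dy^j}$, $1\le j\le k$, have the same span. So $\varphi\in\cT_k$ is admissible exactly when it is orthogonal to $\mathcal L=\operatorname{span}(\ell,\ell_1,\dots,\ell_k)$. Since $\cT_k$ is dense in $L^2(F)$ and $\mathcal L$ is finite-dimensional, the admissible functions are dense in $\mathcal L^\perp$. They include the constants. Hence $V_k$ is the squared norm of the projection of $\eps$ on $\mathcal L$.

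Let $\ell^*=\ell+\sum_ja_j\ell_j$ be the minimizer in (c). Since $E[\eps\ell]=1$ and $E[\eps\ell_j]=E\eps=0$, that projection is $\ell^*/E\ell^{*2}$. So $V_k=1/E\ell^{*2}$.

(d) Let $\eps=\xi e^Z$ with $Z\sim N(0,1)$. The independent factor $\xi$ equals $c$ with probability $2/3$ and $-2c$ with probability $1/3$, where $c^{-2}=2e^2$. Then $\eps$ has mean zero, variance one and a smooth bounded density. Its scores are $\ell=(1+Z)/\eps$ and $\ell_j=\mathrm{He}_j(Z)$, the Hermite polynomials, which are orthogonal with squared norms $j!$. Using $E[e^{-tZ}\psi(Z)]=e^{t^2/2}E\psi(Z-t)$, we find
\[
E\ell^2=2e^2E\xi^{-2}=3e^4,\qquad E[\ell\ell_j]=(-1)^{j-1}j\sqrt e\,E\xi^{-1},\qquad(E\xi^{-1})^2=e^2/2 .
\]
The formula follows from (c).
\end{proof}

\subsection*{S.3\quad Lemma and proof for Theorem \ref{thm:opt}}

\begin{lemma}\label{l:lower}
Assume the conditions of Theorem \ref{thm:opt}. Let $g_\pm$ be nonzero Lipschitz functions on $[0,\infty)$ with bounded support. Given any sequence $m^0_\pm$, put
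\[
m^\theta_\pm(x)=m^0_\pm(x)+\theta h^pg_\pm(|x|/h),\qquad\kappa_g^2=\frac{\|g_+\|^2}{v_+}+\frac{\|g_-\|^2}{v_-}.
\]
Let $\sigma$ range over the scale functions allowed in $\cP$. If tests $\phi_n$ satisfy $\limsup_n\sup_\sigma E_{m^0,\sigma}\phi_n\le\alpha$, then
\[
\limsup_n\inf_\sigma E_{m^1,\sigma}\phi_n\le\Phi(\kappa_g-z_{1-\alpha}).
\]
\end{lemma}

\begin{proof}
We display the terms for the treated side and write $\sigma_0=\sigma(0)$. All sums also include the corresponding terms for the other side. Let $\ell^*=\ell+\sum_ja_j\ell_j$ be as in the proof of Proposition \ref{prop}(c), and put
\[
Z^\circ=\sum_i\frac{h^pg(X_i/h)}{\sigma_0}\,\ell^*(\eps_i).
\]
Its law does not depend on $m$ or $\sigma$. Since $nh^{2p+1}=1$ and $E\ell^{*2}=1/V_k$, its variance tends to $\kappa_g^2$. Lindeberg's theorem gives $Z^\circ\overset d\to N(0,\kappa_g^2)$.

Fix $e_0>0$. For each $\theta\in[0,1]$ we construct a prior on $\sigma$. Let $\pi_n(\theta)$ be the rejection probability under $m^\theta$, averaged over this prior. The construction will make $\pi_n$ continuously differentiable, with
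\begin{equation}\label{eq:score}
\pi_n'(\theta)=E_\theta[\phi_nZ_\theta],\qquad\sup_\theta E_\theta(Z_\theta-Z^\circ)^2\le e_0^2\quad\text{for large }n,
\end{equation}
for some random variables $Z_\theta$. These need not be functions of the data.

\medskip\noindent\emph{Differentiability.}
Put $\ell_0=1$. For $0\le j<k$ and $\varphi\in C_c^\infty$, Assumption \ref{a:R} gives
\[
E[\varphi(e^t\eps)\ell_j(\eps)]-E[\varphi(\eps)\ell_j(\eps)]=\int_0^tE[\varphi(e^v\eps)\ell_{j+1}(\eps)]\,dv .
\]
This is an identity between finite signed measures, and dilations act continuously on $L^1$. So the density of $e^t\eps$ is $C^k$ in $t$ as a map into $L^1$. Its $j$th derivative is the measure $\varphi\mapsto E[\varphi(e^t\eps)\ell_j(\eps)]$. In the same way, the density is $C^1$ under shifts, with score $\ell$. We may thus differentiate conditional rejection probabilities given $\mathbf X$ by the product rule.

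\medskip\noindent\emph{The case $k=1$.}
Use the point mass at
\[
\sigma^\theta(x)=\sigma_0\exp\{\theta a_1h^pg(x/h)r_n(x)/\sigma_0\},\qquad r_n(x)=\min\{1,x(\log n)/h\}.
\]
Its Lipschitz constant is $O(h^{p-1}\log n)=o(1)$, so it is allowed in $\cP$ for large $n$. Here
\[
Z_\theta=\sum_ih^pg(X_i/h)\Big\{\frac{\ell(\eps_i)}{\sigma^\theta(X_i)}+\frac{a_1r_n(X_i)\ell_1(\eps_i)}{\sigma_0}\Big\}.
\]
Since $\sigma^\theta\to\sigma_0$ uniformly and $r_n(x)=1$ for $x\ge h/\log n$, \eqref{eq:score} holds.

\medskip\noindent\emph{The case $k\ge2$.}
Now $sk<p/(2p+1)$. Let $g$ vanish outside $[0,A]$, and cover $[0,Ah]$ by consecutive cells $c$ of width $1/(n\log n)$ with left endpoints $x_c$. Let $t_c$ be the trapezoid on cell $c$ that vanishes at both ends, has slopes $\pm n(\log n)^2$ and has height one. With $\eta=n^{-s}(\log n)^{-3}$ and $U_c\in[0,1]$, put
\[
\sigma(x)=\sigma_0\exp\Big\{\eta\sum_cU_ct_c(x)\Big\}.
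\]
Then $|\log\sigma(x)-\log\sigma(x')|\le\eta\{n(\log n)^2|x-x'|\}^s=o(1)|x-x'|^s$. So all these functions are allowed in $\cP$ for large $n$.

Fix $\varpi\in C_c^\infty(0,1)$ and put $\gamma_c=h^pg(x_c/h)/\sigma_0$. Draw the $U_c$ independently of each other and of $(X_i,\eps_i)$, with densities
\[
q_{\theta,c}(u)=1+\theta\gamma_c\sum_{j=1}^ka_j(-\eta)^{-j}\varpi^{(j)}(u),\qquad0\le u\le1 .
\]
These integrate to one. They tend to one uniformly, because $h^p\eta^{-k}\to0$.

By the product rule, applying $\eta^{-j}\partial^j/\partial U_c^j$ to $E(\phi_n\mid\mathbf X,U)$ gives $E(\phi_n\Lambda_{c,j}\mid\mathbf X,U)$, where
\[
\Lambda_{c,j}=\sum_{|\nu|=j}\frac{j!}{\nu!}\prod_{i:\,X_i\in c}t_c(X_i)^{\nu_i}\ell_{\nu_i}(\eps_i).
\]
The multi-index runs over the observations in the cell, and $\Lambda_{c,j}=0$ for an empty cell. Differentiate $\pi_n$. In each term that contains $\varpi^{(j)}$, integrate by parts $j$ times in $U_c$. This gives the first part of \eqref{eq:score} with
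\[
Z_\theta=\sum_i\frac{h^pg(X_i/h)}{\sigma(X_i)}\ell(\eps_i)+\sum_c\gamma_c\frac{\varpi(U_c)}{q_{\theta,c}(U_c)}\sum_{j=1}^ka_j\Lambda_{c,j}.
\]

Given $(\mathbf X,U)$, the contributions of the cells to $Z_\theta-Z^\circ$ are independent and have mean zero, so their second moments add. Call a cell simple if it holds exactly one observation $i$ and $t_c(X_i)=1$. In a simple cell, $\Lambda_{c,j}=\ell_j(\eps_i)$. Its contribution has second moment, given $\mathbf X$, at most $Ch^{2p}\{\int_0^1(\varpi-1)^2+o(1)\}$, where $C$ does not depend on $\varpi$. The expected number of simple cells is $O(nh)$.

Any other cell with $r_c$ observations contributes at most $C_\varpi h^{2p}r_c^{2k}$. There are $O(nh\log n)$ cells. Each has $E[r_c^{2k}1\{r_c\ge2\}]=O((\log n)^{-2})$, and each has an observation on a slope of its trapezoid with probability $O((\log n)^{-2})$. Since $nh^{2p+1}=1$, these cells contribute $O(1/\log n)$ in total. Choosing $\varpi$ close enough to $1$ in $L^2(0,1)$ proves \eqref{eq:score}.

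\medskip\noindent\emph{The power bound.}
For every real $a$, we have $E_\theta[\phi_nZ^\circ]\le a\pi_n(\theta)+E(Z^\circ-a)_+$. Weak convergence and bounded second moments imply that $E(Z^\circ-a)_+$ converges to its value under $N(0,\kappa_g^2)$, uniformly in $a$. Minimizing the limiting bound over $a$ and using \eqref{eq:score} gives, for large $n$ and all $\theta$,
\[
\pi_n'(\theta)\le\kappa_g\Phi'\big(\Phi^{-1}(\pi_n(\theta))\big)+2e_0 .
\]
Let $\bar\pi$ be the limit superior in the conclusion. We may suppose that $\bar\pi>\alpha$. We have $\limsup_n\pi_n(0)\le\alpha$ and $\limsup_n\pi_n(1)\ge\bar\pi$. Integrating the differential inequality therefore gives
\[
\int_\alpha^{\bar\pi}\frac{dv}{\kappa_g\Phi'(\Phi^{-1}(v))+2e_0}\le1 .
\]
Letting $e_0\downarrow0$ yields $\Phi^{-1}(\bar\pi)-\Phi^{-1}(\alpha)\le\kappa_g$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
Note that $v_\pm>0$ by Proposition \ref{prop}(a).

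(a) Take $g\in C_c^\infty(0,\infty)$ with $\int K^*g>0$, and put $m^0=0$ and $g_\pm=\pm v_\pm g$. After multiplying $g$ by a small constant, $m^1$ is allowed in $\cP$ for large $n$. Under $m^0$, the centering $\sqrt{nh}\,E(\hat\tau_{\rm LLR}\mid\mathbf X)$ is zero. Under $m^1$, it tends to $d=(v_++v_-)\int K^*g$ by \eqref{eq:riemann}.

Consider the test that rejects when $\sqrt{nh}\,\tilde\tau>d/2$. If $v=0$, both of its error probabilities vanish uniformly in $\sigma$, which contradicts Lemma \ref{l:lower}. If $v>0$, both tend uniformly to $\Phi(-d/(2\sqrt v))$. Lemma \ref{l:lower} then gives $d/\sqrt v\le\kappa_g=(v_++v_-)^{1/2}\|g\|$, that is,
\[
v\ge(v_++v_-)\frac{(\int K^*g)^2}{\|g\|^2}.
\]
The ratio does not depend on the scale of $g$, and its supremum is $b_K$. Attainment is Theorem \ref{thm:main}.

(b) The objective that defines $P_p$ is continuously differentiable and coercive, so a minimizer exists. The function $g_p$ is Lipschitz with bounded support, $g_p(0)=1$ and $|g_p(u)-P_p(u)|\le u^p$. The first-order conditions are $\int u^jg_p=0$ for $1\le j<p$. Since $g_p^2=g_pP_p-|g_p|u^p$, they imply
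\begin{equation}\label{eq:gid}
\|g_p\|^2=\int g_p-\int|g_p(u)|u^p\,du .
\end{equation}
In particular, $\int g_p>0$. The definitions also give
\begin{equation}\label{eq:lam}
M(\lambda_+^p+\lambda_-^p)=\frac\Delta2,\qquad\frac{v_+}{\lambda_+}+\frac{v_-}{\lambda_-}=\frac\Omega\lambda,\qquad\frac{\lambda_+^{2p+1}}{v_+}+\frac{\lambda_-^{2p+1}}{v_-}=\lambda^{2p+1}\Omega .
\end{equation}

For the bound on power, take $g_\pm(u)=\pm2M\lambda_\pm^pg_p(u/\lambda_\pm)$ and
\[
m_+^0(x)=\tau_0+\tfrac12\Delta h^p-\tfrac12h^pg_+(x/h),\qquad m_-^0(x)=-\tfrac12h^pg_-(|x|/h).
\]
Both $m^0$ and $m^1$ are within $M|x|^p$ of polynomials of degree less than $p$, and their Lipschitz constants tend to zero. They are thus allowed in $\cP$ for large $n$. By \eqref{eq:lam}, their jumps are $\tau_0$ and $\tau_0+\Delta h^p$, and $\kappa_g^2=4M^2\|g_p\|^2\lambda^{2p+1}\Omega=\kappa^2$. Lemma \ref{l:lower} gives the bound.

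For attainment, take any sequence in $\cP$. By Lemma \ref{l:cal}, $\hat\lambda_\pm\overset p\to\lambda_\pm$. By \eqref{eq:riemann} and the first-order conditions, $\hat P_\pm$ is well defined with probability tending to one, and its coefficients are $o_p(1)$. The weights \eqref{eq:optw} are $\cG$-measurable and meet the conditions of Lemma \ref{l:clt}.

Let $\bar b$ be the first term on the right of \eqref{eq:test}. The weights reproduce polynomials of degree less than $p$, so
\[
|\hat\tau_w-\tau-(R_+-R_-)|\le\bar b,\qquad(R_+-R_-)/\widehat{\rm se}_w\overset d\to N(0,1),
\]
where $R_\pm$ are the sums in Lemma \ref{l:clt}. This proves the size condition. By \eqref{eq:riemann}, \eqref{eq:gid} and \eqref{eq:lam},
\[
\frac{\bar b}{h^p}\overset p\to\frac\Delta2\Big(1-\frac{\|g_p\|^2}{\int g_p}\Big),\qquad\frac{\widehat{\rm se}_w}{h^p}\overset p\to\frac{\|g_p\|}{\int g_p}\sqrt{\frac\Omega\lambda}.
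\]
Hence $(\Delta h^p-2\bar b)/\widehat{\rm se}_w\overset p\to\kappa$. Under $H_1$, the test rejects whenever $R_+-R_-+\Delta h^p-2\bar b>z_{1-\alpha}\widehat{\rm se}_w$. The probability of this event tends to $\Phi(\kappa-z_{1-\alpha})$, which matches the bound.
\end{proof}

\end{document}
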